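\documentclass{amsart}
\usepackage{amssymb,enumerate,mathrsfs}
\usepackage{hyperref}

\def\RR{\mathbb R}
\def\HH{\mathcal H}
\def\xx{\mathbf{x}}
\def\zz{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\fp}{f_\rho}
\newcommand{\fh}{\hat f}
\newcommand{\da}{\mathcal D(A)}
\newcommand{\dl}{\mathcal D(L)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title[Oversmoothing Tikhonov regularization on large domains]{Tikhonov regularization with oversmoothing penalty on large domains: divergence, a sharp threshold and a remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error analysis of nonlinear Tikhonov regularization in Hilbert scales often confines the forward operator to a small ball around the unknown solution. We show, in the statistical learning setting, that injectivity can replace this restriction exactly when the penalty is not oversmoothing. For every solution with infinite penalty we construct an injective operator, satisfying the link condition and the Lipschitz condition uniformly on the whole space, for which no choice of the regularization parameter is consistent. Under global conditional stability there is a sharp smoothness threshold: above it the estimator attains the minimax rate, and below it its norm can tend to infinity. In particular, the MAP estimator of a well-specified Gaussian prior can diverge for almost every solution while the posterior contracts at the minimax rate. A vanishing second penalty restores the minimax rate under injectivity alone.
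\end{abstract}
\maketitle

\section{Introduction}
Let $A:\da\subset\HH\to\HH'$ be a nonlinear operator between real separable infinite-dimensional Hilbert spaces. The elements of $\HH'$ are functions from a Polish space $X$ to a separable Hilbert space $Y$. We wish to recover $\fp$ from an i.i.d.\ sample $\zz=\{(x_i,y_i)\}_{i=1}^m$ with
\begin{equation}\label{model}
y_i=A(\fp)(x_i)+\varepsilon_i ,
\end{equation}
where the inputs have an unknown law $\nu$ and the noise is centered.

Let $L\ge I$ be an unbounded self-adjoint operator in $\HH$, and write $\norm f_r=\norm{L^rf}$ for the norms of its Hilbert scale. The Tikhonov estimator $f_{\zz,\la}$ is any global minimizer over $\da\cap\dl$ of
\begin{equation}\label{tik}
\frac1m\sum_{i=1}^m\norm{A(f)(x_i)-y_i}_Y^2+\la\norm f_1^2 .
\end{equation}
An initial guess in $\dl$ can be accommodated by translation. The penalty is called \emph{oversmoothing} if $\fp\notin\dl$.

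Rastogi~\cite{R20} studied this estimator under conditions that go back to Neubauer~\cite{Neu} and to Hohage and Pricop~\cite{HP}. The derivative $A'(\fp)$ smooths by $p$ steps of the scale, with link constants $\alpha\le\beta$, and $A'$ is Lipschitz continuous with a constant $\gamma$. If the effective dimension grows with exponent $b$ and $\norm\fp_q<\infty$ for some $1\le q\le p+2$, the rate obtained there is $m^{-q/(2(p+q)+2b(p+1))}$. The Lipschitz condition in \cite[Assumption~4(iv)]{R20} also contains the requirement
\begin{equation}\label{small}
\gamma\norm{f-\fp}\le\frac{\alpha^2}{2\beta}\qquad\text{for all }f\in\da\cap\dl .
\end{equation}
Thus the minimization takes place in a small ball around the element to be estimated. For linear operators no such restriction is present, and oversmoothing is harmless by Natterer's theorem~\cite{Nat}. We ask: \emph{if $A$ is injective but \eqref{small} is dropped, how much oversmoothing does the estimator tolerate?}

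We recall the closest work. Linear problems with random design are treated in \cite{BM}, and in Hilbert scales in \cite{RM}. For nonlinear problems, Hofmann and Math\'e~\cite{HM} proved optimal deterministic rates with oversmoothing penalties. Extensions are given in \cite{HPl} and, for Banach spaces and white noise, in \cite{MH}. These results assume that $\norm{A(f)-A(\fp)}$ is comparable to a weak norm of $f-\fp$ on the whole set over which one minimizes. The random design bounds of \cite{R22} allow oversmoothing, but assume that the estimator lies in the set where a stability estimate holds.

Gerth, Hofmann and Hofmann~\cite{GHH} observed that a local stability estimate suffices for deterministic noise when $q>1$. They stressed that no argument is available to localize the minimizers when $q<1$, and they examined the autoconvolution operator numerically, for which the known stability estimate does not apply to the minimizers at all. To our knowledge it has not been decided whether the estimator can fail when all the local conditions hold. On the Bayesian side, \cite{DLSV} proves a consistency result for MAP estimators when the solution lies in the Cameron--Martin space, and \cite{NGW} gives rates in that case. Dunlop, Helin and Stuart~\cite{DHS} showed that noncentred MAP estimation of hyperparameters is inconsistent. The effect behind this, a gain in penalty from rescaling a rough unknown, is also one ingredient of our construction.

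Our results are the following.
\begin{itemize}
\item Without \eqref{small}, the estimator can be tuned to be consistent for every admissible operator if and only if $\fp\in\dl$ (Corollary~\ref{cor.iff}). The failure occurs for all $\la>0$ simultaneously, and for operators that satisfy the local conditions at every point with the same constants.
\item Suppose that $A$ is globally stable in the norm $\norm\cdot_{-a}$ for some $a\ge p$. Then the critical smoothness is
\[
q_*=\frac{a-p}{a+1}.
\]
For $q_*<q\le p+2$ the estimator attains the minimax rate $m^{-q/(2(p+q+bp))}$, which does not depend on $a$. For one explicit operator, its norm tends to infinity as $\la\to0$, $m\to\infty$ at every solution of exact smoothness $q\in(0,q_*)$ (Theorems~\ref{thm.up} and~\ref{thm.div}).
\item For the same operator and a well-specified Gaussian prior, the MAP estimator can diverge while the posterior contracts at the minimax rate (Corollary~\ref{cor.map}).
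\item Adding a vanishing term $\mu\norm f^2$ to \eqref{tik} restores the minimax rate for every $0<q<1$, without any global stability estimate.
\end{itemize}
As a by-product, under \eqref{small} the rate of \cite{R20} is improved to the minimax rate and extended to $0<q<1$.

Section~\ref{sec.not} fixes the notation and the assumptions. Section~\ref{sec.up} proves the error bounds and Section~\ref{sec.div} the divergence. Section~\ref{sec.disc} comments on the scope of the results. The probabilistic estimates and auxiliary lemmas are collected in the Appendix.

\section{Notation and assumptions}\label{sec.not}
The letters $c,C$ denote positive constants that may change from line to line and do not depend on $m$, $\zz$ or $\la$. We write $\asymp$ for two-sided bounds with such constants. A statement holds with a given probability if it holds on an event of at least that probability.

\subsection{Reproducing kernel Hilbert space and related operators}
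\begin{assumption}[The kernel]\label{a.ker}
$\HH'$ is a reproducing kernel Hilbert space of $Y$-valued functions with a measurable kernel $K$, and $\kappa:=\sup_x\norm{K_x}_{HS}<\infty$.
\end{assumption}

In particular $\sup_x\norm{g(x)}_Y\le\kappa\norm g_{\HH'}$. Let $I_\nu:\HH'\to\mathscr L^2(X,\nu;Y)$ be the canonical map, $T_\nu=I_\nu^*I_\nu$ and $T_\xx=\frac1m\sum_iK_{x_i}K_{x_i}^*$. For $g\in\HH'$ and $t>0$ put
\begin{gather*}
\norm g_\nu=\norm{I_\nu g},\qquad \norm g_{(t)}^2=\norm g_\nu^2+t^{2p}\norm g_{\HH'}^2,\\
\norm g_\xx^2=\frac1m\sum_i\norm{g(x_i)}_Y^2,\qquad
\inner{g,\varepsilon}_\xx=\frac1m\sum_i\inner{g(x_i),\varepsilon_i}_Y .
\end{gather*}
Let $\Theta_t$ and $\Upsilon_t$ be the smallest numbers such that, for all $g\in\HH'$,
\begin{equation}\label{emp}
|\inner{g,\varepsilon}_\xx|\le\Theta_t\norm g_{(t)},\qquad
\bigl|\norm g_\xx^2-\norm g_\nu^2\bigr|\le\Upsilon_t\norm g_{(t)}^2 .
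\end{equation}
Both are nonincreasing in $t$. With $Z_t=(T_\nu+t^{2p}I)^{-1/2}$ we have $\Theta_t=\norm{\frac1m\sum_iZ_tK_{x_i}\varepsilon_i}_{\HH'}$ and $\Upsilon_t=\norm{Z_t(T_\xx-T_\nu)Z_t}$.

Let $P_t$ be the spectral projection of $L$ for $(0,1/t]$, and $Q_t=I-P_t$. We use the smoothness classes
\[
\Omega_q(E)=\begin{cases}\{f:\norm f_q\le E\},&1\le q\le p+2,\\
\{f:\norm{Q_sf}\le Es^q\text{ for all }s>0\},&0<q<1.\end{cases}
\]
The second class contains the ball $\{\norm f_q\le E\}$. Every $f\in\Omega_q(E)$ satisfies $\norm f\le E$ and, for $t\le1$,
\begin{equation}\label{source}
\norm{Q_tf}\le Et^q,\qquad \norm{P_tf}_1\le CE\max(1,t^{q-1}),\qquad \norm{P_tf}_{p+2}\le CEt^{q-p-2}.
\end{equation}
For $q<1$ this follows by summing over dyadic spectral intervals. We say that $f$ has \emph{exact smoothness} $q\in(0,1)$ if $\norm{Q_sf}=s^{q+o(1)}$ as $s\to0$.

\subsection{The true solution, noise condition, and nonlinearity structure}
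\begin{assumption}[The true solution]\label{a.true}
In \eqref{model}, $\mathbb E[\varepsilon\mid x]=0$, and $\da$ contains the ball of some radius $r_0>0$ around $\fp$.
\end{assumption}

\begin{assumption}[Noise condition]\label{a.noise}
For some $M,\Sigma>0$ and all integers $k\ge2$, almost surely $\mathbb E[\norm\varepsilon_Y^k\mid x]\le\frac12k!\,\Sigma^2M^{k-2}$.
\end{assumption}

\begin{assumption}[Nonlinearity structure]\label{a.op}
There are $p,J,\alpha,\beta,\gamma>0$ such that the following hold for all $f\in\da$ and $h\in\HH$.
\begin{enumerate}[(i)]
\item $\da$ is closed and convex, $A$ is weak-to-weak sequentially continuous, and $I_\nu A$ is injective.
\item $A$ is Fr\'echet differentiable, $\norm{A'(f)h}_{\HH'}\le J\norm h$ and $\norm{A'(f)h}_\nu\le\beta\norm h_{-p}$.
\item $\norm{A'(\fp)h}_\nu\ge\alpha\norm h_{-p}$.
\item $\norm{(A'(f)-A'(\fp))h}_\nu\le\gamma\norm{f-\fp}\,\norm h_{-p}$.
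\end{enumerate}
\end{assumption}

Up to minor changes, these are the conditions of \cite{R20} with \eqref{small} removed. On a bounded domain, the second bound in (ii) follows from (iv) and its validity at $\fp$. By (i), minimizers of \eqref{tik} exist.

Put $g_f=A(f)-A(\fp)$ and $[h]_t=\norm h_{-p}+t^p\norm h$. The mean value inequality and (ii) give
\begin{equation}\label{upper}
\norm{A(f)-A(\tilde f)}_{(t)}\le C[f-\tilde f]_t .
\end{equation}
By (iv), $\norm{g_f-A'(\fp)(f-\fp)}_\nu\le\frac\gamma2\norm{f-\fp}\norm{f-\fp}_{-p}$. Hence
\begin{equation}\label{lower}
\norm{g_f}_\nu\ge\frac\alpha2\norm{f-\fp}_{-p}\qquad\text{if }\gamma\norm{f-\fp}\le\alpha .
\end{equation}
Where stated, we also assume \emph{global stability of order} $a\ge p$:
\begin{equation}\label{stab}
\norm{f-\fp}_{-a}\le C_a\norm{g_f}_\nu\qquad\text{for all }f\in\da\cap\dl .
\end{equation}
Finally, the data term in \eqref{tik} differs by a quantity independent of $f$ from
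\[
\Delta(f):=\norm{g_f}_\xx^2-2\inner{g_f,\varepsilon}_\xx .
\]

\subsection{Effective dimension}
Let $\mathcal N(\theta)=\operatorname{tr}\bigl((T_\nu+\theta I)^{-1}T_\nu\bigr)$.

\begin{assumption}[Polynomial decay condition]\label{a.dim}
For some $0<b<1$ and all $\theta>0$, $\mathcal N(\theta)\le C\theta^{-b}$.
\end{assumption}

By Lemma~\ref{l.net}, $L$ then has an orthonormal eigenbasis $(e_j)$ with eigenvalues $1\le\tau_1\le\tau_2\le\cdots$, and $\tau_j\ge cj^{1/(2bp)}$. In particular $L^{-1}$ is compact. We write $f_j=\inner{f,e_j}$. The negative results concern the following standard situation.

\begin{assumption}[Gaussian model]\label{a.gauss}
$Y=\RR$, the noise is $N(0,\sigma^2)$ with $\sigma>0$ and is independent of $x$, and $\tau_j\asymp j^{1/(2bp)}$. There is a bounded linear operator $B:\HH\to\HH'$ with $\norm{Bh}_\nu\asymp\norm h_{-p}$.
\end{assumption}

Such a $B$ exists whenever some operator satisfies Assumption~\ref{a.op}: take $B=A'(\fp)$.

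\section{Convergence analysis}\label{sec.up}
For $\mu\ge0$, let $f_{\zz,\la,\mu}$ be any global minimizer over $\da\cap\dl$ of
\begin{equation}\label{tik2}
\Delta(f)+\la\norm f_1^2+\mu\norm f^2 .
\end{equation}
Thus $f_{\zz,\la,0}=f_{\zz,\la}$.

\begin{theorem}\label{thm.up}
Let Assumptions~\ref{a.ker}--\ref{a.dim} hold, and let $\fp\in\Omega_q(E)$ with $0<q\le p+2$. Put $t=m^{-1/(2(p+q+bp))}$ and $\la=t^{2p+2}$. Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $q\ge1$ and $\mu=0$;
\item \eqref{stab} holds, $q_*<q<1$ and $\mu=0$;
\item $q<1$ and $\mu=t^{2p+q}$.
\end{enumerate}
Then for $0<\eta<1$ and $m\ge m_0(\eta)$, with probability $1-\eta$, every minimizer satisfies
\[
\norm{f_{\zz,\la,\mu}-\fp}\le C\,m^{-\frac q{2(p+q+bp)}}\log\frac4\eta .
\]
For fixed $A$, $L$, $K$ and $\nu$, the same $C$ and $m_0(\eta)$ serve for all solutions and noise laws that satisfy the hypotheses with the same constants.
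\end{theorem}

The proof compares the minimizer with a smooth auxiliary element, as in \cite{HM}. It also uses a covering argument of the kind familiar from penalized least squares \cite{NGW}, and the weak compactness argument of \cite[Chapter~10]{EHN}.

\begin{proof}
Put $\delta=t^{p+q}$, so that $m\delta^2=t^{-2bp}$. For a minimizer $\fh$ write
\[
g=g_{\fh},\qquad R=\norm\fh_1,\qquad F=\norm{\fh-\fp},\qquad V=\norm g_\xx+\sqrt\la R .
\]
Let $\mathcal F$ be the union of the nets $\mathcal F_{t,u}$ of Lemma~\ref{l.net} over the values $u=2^i\delta\le2m$, $i\ge0$. There are $O(\log m)$ such values, so $\log|\mathcal F|\le Cm\delta^2$.

By Proposition~\ref{p.basic}, $\Theta_t\le C\delta\log(4/\eta)$ with probability $1-\eta/2$. With probability tending to one, uniformly in $\fp$, we also have $\Upsilon_t\le t^{q/2}$, $\frac1m\sum_i\norm{\varepsilon_i}_Y^2\le m$, and
\begin{equation}\label{netbound}
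\norm{g_f}_\nu\le\norm{g_f}_\xx+C\delta\norm{g_f}_{\HH'},\qquad
\inner{g_f,\varepsilon}_\xx\le C\delta\bigl(\norm{g_f}_\nu+\delta\norm{g_f}_{\HH'}\bigr)
\end{equation}
for all $f\in\mathcal F$. These three facts follow from Proposition~\ref{p.basic}, from Markov's inequality, and from Proposition~\ref{p.bern} with $\xi=\log|\mathcal F|+m\delta^2$ and a union bound. We work on the intersection of these events. For large $m$ we have $P_t\fp\in\da$, and \eqref{emp}, \eqref{source} and \eqref{upper} give
\begin{equation}\label{aux}
[P_t\fp-\fp]_t\le2E\delta,\qquad \Delta(P_t\fp)\le C\delta(\delta+\Theta_t).
\end{equation}
In Steps 1 and 2 the constants may depend on $\eta$.

\emph{Step 1: a global estimate.}
Comparing $\fh$ with $P_t\fp$ yields
\begin{equation}\label{basic}
\norm g_\xx^2+\la R^2+\mu\norm\fh^2\le2\inner{g,\varepsilon}_\xx+C(\delta^2+\la)+\mu\norm\fp^2 .
\end{equation}
Since $2\inner{g,\varepsilon}_\xx\le\norm g_\xx^2+m$, we have $\sqrt\la R\le m$ for large $m$. Let $u=2^i\delta$, $i\ge0$, be minimal with $u\ge\sqrt\la R$. Then $u\le\min(2m,\delta+2V)$. There is $\tilde f\in\mathcal F$ with $[\fh-\tilde f]_t\le6u$, so $\tilde g=g_{\tilde f}$ satisfies $\norm{g-\tilde g}_{(t)}\le Cu$. As $\delta\le t^p$, it follows that
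\[
\norm{\tilde g}_\xx\le\norm g_\xx+Cu,\qquad \delta\norm{\tilde g}_{\HH'}\le J\delta F+Cu .
\]
Applying \eqref{netbound} to $\tilde g$ and \eqref{emp} to $g-\tilde g$, we obtain
\begin{equation}\label{glob1}
\norm g_\nu\le C\bigl(V+\delta(1+F)\bigr),\qquad \inner{g,\varepsilon}_\xx\le C\delta\bigl(V+\delta(1+F)\bigr).
\end{equation}
Insert the second bound in \eqref{basic} and absorb the term $C\delta V$:
\begin{equation}\label{glob2}
\tfrac14V^2+\mu\norm\fh^2\le C\delta^2(1+F)+C\la+\mu\norm\fp^2 .
\end{equation}

\emph{Step 2: $F\to0$ as $m\to\infty$, uniformly on our event.}
In case (b) we have $\la\le\delta^2$, so $V+\norm g_\nu\le C\delta(1+F)$. In particular $R\le Ct^{q-1}(1+F)$. Take $s=t^{1-q_*}$, so that $s^{a+1}=t^{p+1}$. By \eqref{stab},
\[
F\le s^{-a}\norm{\fh-\fp}_{-a}+sR+\norm{Q_s\fp}\le Ct^{q-q_*}(1+F)+Es^q ,
\]
and the claim follows.

In case (a) we have $\delta^2\le\la$ and $F\le R+E$, so \eqref{glob2} gives $R\le C$. In case (c) it gives
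\begin{equation}\label{normconv}
\norm\fh^2\le\norm\fp^2+Ct^q(1+F).
\end{equation}
In both cases $F$ is bounded, so $V\to0$ and $\norm g_\nu\to0$. Suppose that $F\ge c>0$ along a sequence of sample sizes, solutions and samples. The set $\Omega_q(E)$ is relatively compact. Along a subsequence, therefore, $\fp\to f^*$ in norm and $\fh\rightharpoonup f^{**}$ weakly, with $f^*,f^{**}\in\da$. Assumption~\ref{a.op}(i) gives $I_\nu A(f^{**})=I_\nu A(f^*)$, hence $f^{**}=f^*$. The convergence of $\fh$ is in fact strong. In case (a) this holds because $R\le C$ and $L^{-1}$ is compact. In case (c) it holds because $\limsup\norm\fh\le\norm{f^*}$ by \eqref{normconv}. This contradicts $F\ge c$.

\emph{Step 3: the rate.}
For $m\ge m_0(\eta)$ we may now apply \eqref{lower} to $\fh$. Put $h=\fh-P_t\fp$ and $|h|^2=\norm h_{-p}^2+\la\norm h_1^2$. Since $t^{2p}\le\tau^{-2p}+\la\tau^2$ for all $\tau>0$, we have $t^p\norm h\le|h|$. Hence
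\[
\norm g_{(t)}\le C(|h|+\delta),\qquad \norm g_\nu^2\ge\frac{\alpha^2}8\norm h_{-p}^2-C\delta^2 .
\]
Expanding the penalties in the comparison with $P_t\fp$ gives
\[
\Delta(\fh)+\la\norm h_1^2\le\Delta(P_t\fp)+2\la\norm{P_t\fp}_{p+2}\norm h_{-p}+2\mu E\norm h .
\]
The last two terms are at most $C\delta|h|$, by \eqref{source} and $\mu\le t^p\delta$. With \eqref{emp} and \eqref{aux} we arrive at
\[
c|h|^2\le C\Upsilon_t(|h|+\delta)^2+C(\delta+\Theta_t)(|h|+\delta),
\]
where the constants do not depend on $\eta$. As $\Upsilon_t\le t^{q/2}$, this implies $|h|\le C(\delta+\Theta_t)$ for large $m$. Therefore $F\le t^{-p}|h|+Et^q\le Ct^q\log(4/\eta)$.
\end{proof}

By \eqref{lower}, condition \eqref{small} implies \eqref{stab} with $a=p$, that is, with $q_*=0$.

\begin{corollary}\label{cor.small}
Under Assumptions~\ref{a.ker}--\ref{a.dim} and \eqref{small}, the bound of Theorem~\ref{thm.up} holds for $f_{\zz,\la}$ for every $0<q\le p+2$.
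\end{corollary}

The gain over \cite{R20} comes from evaluating the effective dimension at $\la^{p/(p+1)}$ in place of $\la$. The resulting rate is minimax, by the usual argument. Let Assumption~\ref{a.gauss} hold, and let the hypotheses hold uniformly for solutions near $0$. Consider the elements
\[
\xi\sum_{n<j\le2n}\pm e_j,\qquad n=\lceil t^{-2bp}\rceil,\quad\xi=ct^{-p}m^{-1/2}.
\]
For small $c$ they lie in $\Omega_q(E)$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $2m\beta^2\xi^2\tau_n^{-2p}/\sigma^2\le1$. By Assouad's lemma \cite[Theorem~2.12]{Tsy}, every estimator has, at one of these elements, an error of at least $c\xi\sqrt n\asymp t^q$ with probability bounded away from zero.

\section{Divergence analysis}\label{sec.div}
Throughout this section Assumptions~\ref{a.ker}, \ref{a.dim} and \ref{a.gauss} hold. Let $W(s)=1-\frac16e^{-s}$, and let $w=(w_j)$ be a sequence in $(0,1]$. Define maps of $\HH$ into itself by
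\begin{align*}
U(f)&=\sum_jW(f_1^2+\dots+f_j^2)\,f_j\,e_j,\\
\Gamma(v)&=\sum_j\bigl(\sin v_j\,e_{3j-2}+(1-\cos v_j)\,e_{3j-1}+w_jv_j\,e_{3j}\bigr),
\end{align*}
and put
\[
\Phi=\Gamma\circ U,\qquad A_w=B\circ\Phi .
\]
By Lemma~\ref{l.op}, $A_w$ satisfies Assumption~\ref{a.op} on all of $\HH$, at every $\fp$ and with the same constants. If $w_j=\tau_j^{p-a}$, it also satisfies \eqref{stab} at every $\fp$ with the same constant.

The map $\Gamma$ winds each coordinate on a helix, so a full turn in a coordinate with small $w_k$ is almost invisible in the data. Through $U$, such a turn amplifies all later coordinates. They can then be shrunk by a fixed factor without changing the fit. The turn has a one-time cost and saves a fixed fraction of the remaining penalty, so it pays when the penalty is large enough.

\begin{theorem}\label{thm.div}
Let $A$ be the restriction of $A_w$ to a closed convex set $\da$, in one of the following situations:
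\begin{enumerate}[(a)]
\item $\fp\in\HH\setminus\dl$ is arbitrary, and $w$ is a suitable sequence depending on $\fp$;
\item $w_j=\tau_j^{p-a}$ with $a>p$, and $\fp$ is any element of exact smoothness $q\in(0,q_*)$.
\end{enumerate}
For every $d\ge\norm\fp+1$ there are $d',\la_0,r>0$ with the following property. If $\da$ contains the ball of radius $d'$ around $0$, then with probability tending to one as $m\to\infty$, all minimizers of \eqref{tik} satisfy
\begin{align}
\norm{f_{\zz,\la}}&>d&&\text{for all }0<\la\le\la_0,\label{blow}\\
\norm{f_{\zz,\la}-\fp}&\ge r&&\text{for all }\la>0.\label{incons}
\end{align}
\end{theorem}

Thus no parameter choice is consistent, even one that uses $\fp$. If $\da=\HH$, then $\norm{f_{\zz,\la_m}}\to\infty$ in probability for every choice $\la_m=\la_m(\zz)$ that tends to zero in probability.

\begin{proof}
We use the three functions
\begin{gather*}
\omega(t)=\norm{\min(1,tL)\fp},\qquad \psi(R)=\inf\{\norm{f-\fp}:\norm f_1\le R\},\\
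\Lambda(t)=\inf_k\bigl\{\tau_k+w_k(\tau_k^{-p}+t^p)\,t^{-p-1}\bigr\}.
\end{gather*}
We have $\omega(t)^2=\norm{Q_t\fp}^2+t^2\norm{P_t\fp}_1^2$. The function $\omega$ is nondecreasing, is bounded by $\norm\fp$, and tends to $0$ with $t$. It satisfies $\omega(Nt)\le N\omega(t)$ for $N\ge1$, and $\omega(t)\ge t\norm\fp$ for $t\le1$. The function $\psi$ is nonincreasing, and it is positive because $\fp\notin\dl$. The function $\Lambda$ is nonincreasing and at least $1$.

\emph{Step 1: for every $C\ge1$,}
\begin{equation}\label{star}
\omega(t)+t\Lambda(t)=o\bigl(\psi(C\Lambda(t))\bigr)\qquad\text{as }t\to0 .
\end{equation}
In case (a), choose $1\ge t_1>t_2>\cdots\to0$ with $\omega(t_k)+kt_k\tau_{k+1}\le\psi(k\tau_{k+1})/k$, and define $w_k=t_k^{p+1}$. For $t_{k+1}<t\le t_k$ we have $\Lambda(t)\le3\tau_{k+1}$. If $k\ge3C$, the left side of \eqref{star} is therefore at most $\psi(C\Lambda(t))/k$.

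In case (b), an index $k$ with $\tau_k\asymp t^{q_*-1}$ shows that $\Lambda(t)=O(t^{q_*-1})$. By \eqref{source}, $\omega(t)=O(t^{q'})$ for every $q'<q$. So the left side of \eqref{star} is at most $t^{q+o(1)}$. For all $s>0$ we have $\psi(R)\ge\norm{Q_s\fp}-sR$. Take $s=t^\chi$, where $\chi<1$ is so close to $1$ that $\chi-1+q_*>\chi q$. Then $\psi(C\Lambda(t))\ge t^{\chi q+o(1)}$, which proves \eqref{star}.

From now on we work on the event of Proposition~\ref{p.gauss}, use its notation, and take $m$ large. Let $\fh$ be a minimizer for some $\la=t^{2p+2}$, and \emph{suppose that} $\norm\fh\le d$. Put
\[
R=\norm\fh_1,\qquad G=\Phi(\fh)-\Phi(\fp),\qquad g=g_{\fh}=BG .
\]
The three coordinates of $\Phi(f)$ with indices $3j-2,3j-1,3j$ form a vector of length at most $\sqrt2|f_j|$. In particular $\norm G\le3d$. Constants may now depend on $d$ and $\fp$.

\emph{Step 2: the minimizer fits the data.}
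We show that $t\ge t_-$, and that
\begin{equation}\label{fit}
\norm G_{-p}\le Ct^p\bigl(\omega(t)+\norm G\bigr)\qquad\text{if }t\le1 .
\end{equation}
For $s\ge t_-$, the bounds \eqref{emp}, $\Upsilon_s\le\frac12$ and Young's inequality give
\begin{equation}\label{low}
\Delta(\fh)\ge\tfrac14\norm g_\nu^2-5\Theta_s^2-\tfrac32s^{2p}\norm B^2\norm G^2 .
\end{equation}
Fix $N_1\ge1$ with $5C_1^2N_1^{-2bp}\le c_1/2$. For a constant $N_0$ to be chosen, define $t_*$ by $\zeta(t_*)=N_0t_*^p$. Then $t_*\asymp m^{-1/(2p(1+b))}$, so $t_-\le t_*\le t_+/(2N_1)$ for large $m$.

Suppose first that $t\le t_+/(2N_1)$. Choose $u\in\mathcal U$ with $\max(t,t_*)\le u<2\max(t,t_*)$. The element $f^u$ of Proposition~\ref{p.gauss} belongs to $\da$ if $d'\ge C_1(\norm\fp+N_0)$. Compare $\fh$ with $f^u$, using $\la\le u^{2p+2}$, and apply \eqref{low} with $s=N_1u$. This gives
\begin{equation}\label{compare}
\tfrac14\norm g_\nu^2+\tfrac12c_1\zeta(u)^2\le C_2u^{2p}\bigl(\omega(u)^2+\norm G^2\bigr)\le10C_2d^2u^{2p},
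\end{equation}
where $C_2$ does not depend on $N_0$. If $t\le t_*$, then $\zeta(u)\ge2^{-p(1+b)}N_0u^p$. We fix $N_0$ so large that this contradicts \eqref{compare}. Hence $t>t_*$ and $u<2t$, and \eqref{fit} follows from \eqref{compare}.

Suppose next that $t_+/(2N_1)<t\le1$. For large $m$,
\[
\Theta_t\le C(\log m)^{bp}m^{-1/2}\le t^{p+1}\norm\fp\le t^p\omega(t).
\]
If $d'\ge d$ we may compare $\fh$ with $P_t\fp$, which gives $\Delta(\fh)\le Ct^{2p}\omega(t)^2$. Now \eqref{low} with $s=t$ yields \eqref{fit}.

\emph{Step 3: fitting the data requires a large penalty.}
Let $t\le1$ and $s=N_2t$. For a sufficiently large constant $N_2\ge1$, \eqref{fit} gives
\[
\norm{P_sG}\le s^{-p}\norm G_{-p}\le\tfrac12\bigl(\omega(t)+\norm G\bigr).
\]
Since $\tau_{3j}\le C\tau_j$, we have $\norm{Q_s\Phi(f)}\le C\norm{\min(1,sL)f}$ for every $f$. Hence $\norm{Q_sG}\le C(sR+\omega(s))$. Together these bounds give $\norm G\le C(\omega(t)+tR)$.

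For all but finitely many $j$ we have $|f_{\rho,j}|\le1$. For such $j$,
\[
|f_{\rho,j}|\le2|\sin U(\fp)_j|\le2|\fh_j|+2|G_{3j-2}| .
\]
Clip these coordinates of $\fp$ to the intervals $[-2|\fh_j|,2|\fh_j|]$ and keep the others. The resulting element has $\norm\cdot_1$-norm at most $2R+C$, and its distance from $\fp$ is at most $2\norm G$. Consequently
\begin{equation}\label{large}
\psi(2R+C)\le C\bigl(\omega(t)+tR\bigr)\qquad\text{if }t\le1 .
\end{equation}

\emph{Step 4: global minimality forbids a large penalty.}
Fix an integer $\ell$ with $2\pi\ell\ge2d+1$. The map $U$ is bijective by Lemma~\ref{l.op}, so for any $k$ we may put
\[
f^\pm=U^{-1}\bigl(U(\fh)\pm2\pi\ell e_k\bigr).
\]
Since $\frac56\le W\le1$, we have $|f^\pm_k|\ge d+1$ and $\norm{f^\pm}\le\frac65(d+2\pi\ell)$. We take $d'$ at least as large as the last bound.

The coordinate $U(f)_j$ depends only on $f_1,\dots,f_j$ and is strictly increasing in $f_j$. Thus $f_j^\pm=\fh_j$ for $j<k$. For $j>k$, the equality $U(f^\pm)_j=U(\fh)_j$ gives
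\[
|f_j^\pm|\le\varrho|\fh_j|,\qquad\varrho:=\frac{W(d^2)}{W((d+1)^2)}<1 .
\]
Therefore $\norm{f^\pm}_1^2\le C\tau_k^2+\varrho^2R^2$.

On the other hand, $A(f^\pm)=A(\fh)\pm2\pi\ell w_kBe_{3k}$. Averaging over the two signs removes the cross term with the residual:
\[
\frac{\Delta(f^+)+\Delta(f^-)}2-\Delta(\fh)=(2\pi\ell w_k)^2\norm{Be_{3k}}_\xx^2\le Cw_k^2(\tau_k^{-p}+t^p)^2 .
\]
Here we used $\Upsilon_t\le\frac12$, which holds because $t\ge t_-$. The minimality of $\fh$ now implies
\[
(1-\varrho^2)\la R^2\le C\la\tau_k^2+Cw_k^2(\tau_k^{-p}+t^p)^2 .
\]
As $k$ was arbitrary,
\begin{equation}\label{notlarge}
R\le C\Lambda(t).
\end{equation}

\emph{Step 5: conclusion.}
If $t\le1$, then \eqref{large} and \eqref{notlarge} give $\psi(C\Lambda(t))\le C(\omega(t)+t\Lambda(t))$. By \eqref{star}, this is impossible for $t\le t_0$, where $t_0\in(0,1]$ does not depend on $m$ or $\zz$. This proves \eqref{blow} with $\la_0=t_0^{2p+2}$.

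A minimizer of norm at most $d$ therefore has $t>t_0$. By \eqref{notlarge}, its distance from $\fp$ is at least $\psi(C\Lambda(t_0))>0$. Any other minimizer has distance at least $1$ from $\fp$. This proves \eqref{incons}.
\end{proof}

Theorems~\ref{thm.up}(b) and \ref{thm.div}(b) show that the threshold $q_*$ is sharp. Parts (a) of the two theorems give the following characterization.

\begin{corollary}\label{cor.iff}
For $\fp\in\HH$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\fp\in\dl$.
\item For every operator satisfying Assumptions~\ref{a.true} and~\ref{a.op} at $\fp$, there is a parameter choice $\la_m(\zz)$ such that $f_{\zz,\la_m}\to\fp$ in probability.
\end{enumerate}
\end{corollary}

Oversmoothing is the normal situation in Bayesian inference. Let $bp<1$, so that $\Pi=N(0,L^{-2})$ is a Gaussian measure on $\HH$. It gives mass zero to $\dl$. A MAP estimator is a minimizer of the Onsager--Machlup functional of the posterior \cite{DLSV}, that is, a Tikhonov estimator with $\la=\sigma^2/m$.

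\begin{corollary}\label{cor.map}
Let $bp<1$ and $a+1>(p+1)/(bp)$. Let $A=A_w$ on $\HH$ with $w_j=\tau_j^{p-a}$, and let $\fp$ be drawn from the prior $\Pi$.
\begin{enumerate}[(i)]
\item For $\Pi$-almost every $\fp$, the norm of every MAP estimator tends to infinity in probability.
\item For every sequence $M_m\to\infty$, in probability under the joint law of $(\fp,\zz)$,
\[
\Pi\Bigl(f:\norm{f-\fp}>M_m\,m^{-\frac{1-bp}{2(p+1)}}\Bigm|\zz\Bigr)\to0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $q=1-bp$; the hypothesis on $a$ says that $q<q_*$. The variables $\tau_jf_{\rho,j}$ are i.i.d.\ standard normal. The strong law of large numbers, applied on dyadic blocks of indices, shows that almost surely $\norm{Q_s\fp}\asymp s^q$ as $s\to0$. Hence (i) follows from Theorem~\ref{thm.div}(b).

It also follows that $\Pi(\Omega_q(E))\to1$ as $E\to\infty$. Let $\tilde f$ be a measurable choice of the estimator in Theorem~\ref{thm.up}(c), which does not depend on $E$. By the uniformity in that theorem, $m^{q/(2(p+1))}\norm{\tilde f-\fp}$ is bounded in probability under the joint law. If $f$ is drawn from the posterior, then $(f,\zz)$ has the same law as $(\fp,\zz)$. So the same holds with $f$ in place of $\fp$, and the triangle inequality gives (ii).
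\end{proof}

For a concrete case, let $\nu$ be uniform on the circle, $\HH=\mathscr L^2$, $L=(1-d^2/dx^2)^{1/2}$, $\HH'=\dl$ and $B=L^{-1}$. Then $p=1$ and $b=\frac12$. Take $w_j=\tau_j^{1-a}$. Let $\fp$ be the indicator function of a proper arc, or a typical draw from $\Pi$; in both cases $\norm{Q_s\fp}\asymp s^{1/2}$. With $\la=1/m$, the Tikhonov estimator converges at the rate $m^{-1/8}$ if $1\le a<3$, and its norm tends to infinity if $a>3$. With the additional penalty $m^{-5/8}\norm f^2$, the rate is $m^{-1/8}$ for every $a\ge1$.

\section{Discussion}\label{sec.disc}
The divergence in Theorem~\ref{thm.div} is caused by global minimization. By Corollary~\ref{cor.small}, if $\fp\in\Omega_q(E)$ and $\la$ is chosen as in Theorem~\ref{thm.up}, the minimizer over a small fixed ball around $\fp$ attains the minimax rate. With high probability it lies in the interior of that ball, so it is a local minimizer of the same functional \eqref{tik}. The global minimizer has a smaller value and is inconsistent. The second penalty in \eqref{tik2} removes such competitors without knowledge of the ball.

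The operators $A_w$ are constructed for the purpose, and we do not claim that a particular applied problem behaves in this way. The norm in the Lipschitz condition matters here. Suppose that $\da$ is bounded and that Assumption~\ref{a.op}(iv) holds with $\norm{f-\fp}_{-s}$, for some $s>0$, in place of $\norm{f-\fp}$. Then the weak convergence argument in Step~2 of the proof of Theorem~\ref{thm.up} already gives the lower bound \eqref{lower} at the minimizer, and no threshold appears.

We have not treated the borderline case $q=q_*$. The parameters in Theorem~\ref{thm.up} are chosen a priori, and in cases (a) and (c) the sample size $m_0(\eta)$ comes from a compactness argument and is not explicit. By \eqref{incons}, a data-driven choice of $\la$ cannot adapt to all rough solutions under Assumption~\ref{a.op} alone, unless the functional itself is changed.

\appendix
\section{Probabilistic estimates and preliminary results}
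The first estimate is \cite[Proposition~A.1]{R20}, which rests on \cite{CDV}, combined with $\norm{Z_t}\le t^{-p}$.

\begin{proposition}\label{p.basic}
Let Assumptions~\ref{a.ker}--\ref{a.noise} hold, and put $\theta=t^{2p}$. Each of the following holds with probability $1-\eta$:
\[
\Theta_t\le2\Bigl(\frac{\kappa M}{m\sqrt\theta}+\Sigma\sqrt{\frac{\mathcal N(\theta)}m}\Bigr)\log\frac2\eta,\qquad
\Upsilon_t\le2\Bigl(\frac{\kappa^2}{m\theta}+\kappa\sqrt{\frac{\mathcal N(\theta)}{m\theta}}\Bigr)\log\frac2\eta .
\]
\end{proposition}

\begin{proposition}\label{p.bern}
Let Assumptions~\ref{a.ker}--\ref{a.noise} hold. For fixed $g\in\HH'$ and $\xi>0$, with probability $1-2e^{-\xi}$,
\[
\inner{g,\varepsilon}_\xx\le\Sigma\norm g_\nu\sqrt{\frac{2\xi}m}+\kappa M\norm g_{\HH'}\frac\xi m,\qquad
\norm g_\nu\le\norm g_\xx+\kappa\norm g_{\HH'}\sqrt{\frac{2\xi}m}.
\]
\end{proposition}

\begin{proof}
The centered variable $\inner{g(x),\varepsilon}_Y$ has $k$-th absolute moment at most $\frac12k!\,\Sigma^2\norm g_\nu^2(\kappa M\norm g_{\HH'})^{k-2}$. Bernstein's inequality \cite[Theorem~2.10]{BLM} gives the first bound. Applied to the nonpositive variables $-\norm{g(x_i)}_Y^2$, it gives $\norm g_\nu^2\le\norm g_\xx^2+\kappa\norm g_{\HH'}\norm g_\nu\sqrt{2\xi/m}$, which implies the second.
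\end{proof}

\begin{lemma}\label{l.net}
Under Assumptions~\ref{a.ker}, \ref{a.op} and \ref{a.dim}, $n(t):=\dim P_t\HH\le Ct^{-2bp}$. For $0<t\le1$ and $u>0$, the set $\{f\in\da:t^{p+1}\norm f_1\le u\}$ contains a $6u$-net $\mathcal F_{t,u}$ for the norm $[\cdot]_t$ with at most $\exp(Ct^{-2bp})$ elements.
\end{lemma}

\begin{proof}
For $h\in P_t\HH$ and $g=A'(\fp)h$ we have $\norm g_\nu\ge\alpha t^p\norm h\ge\sqrt\theta\norm g_{\HH'}$, where $\theta=(\alpha t^p/J)^2$. By the min-max principle, $T_\nu$ has at least $n(t)$ eigenvalues $\ge\theta$. Hence $n(t)\le2\mathcal N(\theta)$.

In the Euclidean space $(P_t\HH,\norm\cdot_{-p})$, the projection of our set lies in an ellipsoid with semi-axes $u(t\tau_j)^{-p-1}\ge u$. By comparison of volumes, a maximal $u$-separated subset of this projection has at most $\prod_{j\le n(t)}3(t\tau_j)^{-p-1}$ elements. The logarithm of this product is
\[
n(t)\log3+(p+1)\int_t^1n(s)\frac{ds}s\le Ct^{-2bp}.
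\]
Choose one preimage in our set for each of these elements. They form a $6u$-net, because $[P_th]_t\le2\norm{P_th}_{-p}$ and $[Q_tf]_t\le2t^{p+1}\norm f_1$.
\end{proof}

\begin{lemma}\label{l.op}
Let Assumption~\ref{a.gauss} hold. The map $U$ is a bijection of $\HH$. The operator $A_w$ satisfies Assumption~\ref{a.op} with $\da=\HH$ at every $\fp$, with constants independent of $\fp$ and $w$. If $w_j=\tau_j^{p-a}$, then $\norm{f-\tilde f}_{-a}\le C\norm{A_w(f)-A_w(\tilde f)}_\nu$ for all $f,\tilde f\in\HH$.
\end{lemma}

\begin{proof}
Write $\inner{f,h}_j=\sum_{i\le j}f_ih_i$ and $E_j=\inner{f,f}_j$. Then $U=I-\frac16S$ with $S(f)_j=e^{-E_j}f_j$. The derivatives of the coordinates are
\begin{align*}
(S'(f)h)_j&=e^{-E_j}\bigl(h_j-2f_j\inner{f,h}_j\bigr),\\
S''(f)[h,v]_j&=-2e^{-E_j}\bigl(h_j\inner{f,v}_j+v_j\inner{f,h}_j+f_j\inner{v,h}_j-2f_j\inner{f,v}_j\inner{f,h}_j\bigr).
\end{align*}
Let $r\ge0$. Since $(\tau_j)$ is nondecreasing, $\tau_j^{-r}|\inner{v,h}_j|\le\inner{v,v}_j^{1/2}\norm h_{-r}$. Moreover $E_j^ie^{-E_j}\le1$ for $0\le i\le2$, and $\sum_jf_j^2e^{-E_j}\le\int_0^\infty e^{-s}ds=1$. Estimating term by term, we get
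\[
\norm{S'(f)h}_{-r}\le3\norm h_{-r},\qquad\norm{S''(f)[h,v]}_{-r}\le10\norm v\norm h_{-r}.
\]
By Taylor's formula, $U$ is Fr\'echet differentiable and $\norm{(U'(f)-U'(\tilde f))h}_{-r}\le2\norm{f-\tilde f}\norm h_{-r}$. Furthermore
\begin{equation}\label{bilip}
\tfrac12\norm h_{-r}\le\norm{U'(f)h}_{-r}\le\tfrac32\norm h_{-r},\qquad\norm{U(f)-U(\tilde f)}_{-r}\ge\tfrac12\norm{f-\tilde f}_{-r}.
\end{equation}
The contraction principle shows that $U$ is bijective.

The curve $s\mapsto(\sin s,1-\cos s,w_js)$ has speed in $[1,\sqrt2]$, and its second derivative has length $1$. Since $\tau_j\le\tau_{3j-2}\le\tau_{3j}\le C\tau_j$, the map $\Gamma$ is Fr\'echet differentiable with
\[
\norm{\Gamma'(v)h}_{-r}\asymp\norm h_{-r},\qquad\norm{(\Gamma'(v)-\Gamma'(\tilde v))h}_{-r}\le\norm{v-\tilde v}\norm h_{-r}.
\]
The chain rule, with $r=0$ and $r=p$, gives parts (ii)--(iv) of Assumption~\ref{a.op}.

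The map $\Phi$ is bounded on bounded sets, and each of its coordinates is a continuous function of finitely many coordinates. So it is weakly sequentially continuous. Finally, the coordinates with indices $3j$ give
\[
\norm{A_w(f)-A_w(\tilde f)}_\nu^2\ge c\sum_j\tau_j^{-2p}w_j^2\bigl(U(f)_j-U(\tilde f)_j\bigr)^2 .
\]
This proves injectivity and, by \eqref{bilip} with $r=a$, the last assertion.
\end{proof}

The last estimate controls all scales at once. Its third part quantifies the gain from fitting the noise, which is needed to cover very small values of $\la$. Put
\begin{gather*}
t_-=\Bigl(\frac{\log^2m}m\Bigr)^{\frac1{2p}},\qquad t_+=\frac1{\log m},\qquad\zeta(s)=\frac{s^{-bp}}{\sqrt m},\\
\mathcal U=\{2^it_-:i=0,1,\dots\}\cap(0,t_+],
\end{gather*}
and let $\omega(s)=\norm{\min(1,sL)\fp}$.

\begin{proposition}\label{p.gauss}
Let Assumptions~\ref{a.ker}, \ref{a.dim} and \ref{a.gauss} hold, and let $A=A_w$. There are $c_1,C_1>0$ such that, with probability tending to one, the following hold.
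\begin{enumerate}[(i)]
\item $\Upsilon_s\le\frac12$ for all $s\ge t_-$.
\item $\Theta_s\le C_1\zeta(s)$ for all $s\in[t_-,t_+]$.
\item For each $u\in\mathcal U$ there is $f^u\in\dl$ with $\norm{f^u}\le C_1(\norm\fp+u^{-p}\zeta(u))$ and
\[
\Delta(f^u)+u^{2p+2}\norm{f^u}_1^2\le-c_1\zeta(u)^2+C_1u^{2p}\omega(u)^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We use Bernstein's inequality for operators in the form of \cite[Lemma~17]{FS}. For $\theta=s^{2p}$ and $\xi\ge1$, with probability $1-2e^{-\xi}$,
\[
\Upsilon_s\le\frac{4\kappa^2\xi l_\theta}{3m\theta}+\sqrt{\frac{2\kappa^2\xi l_\theta}{m\theta}},\qquad l_\theta=\log\Bigl(2e\,\mathcal N(\theta)\frac{\norm{T_\nu}+\theta}{\norm{T_\nu}}\Bigr).
\]
Take $s=t_-$ and $\xi=\sqrt{\log m}$. Then $\Upsilon_{t_-}=o(1)$ on an event that depends only on $\xx=(x_i)$ and has probability tending to one. We work on this event.

For each $u\in\mathcal U$ we prove (ii) at $s=u$, and (iii), outside an event of probability $Cu^{2bp}$. These probabilities sum to $O(t_+^{2bp})=o(1)$. By monotonicity, (ii) then extends to all $s\in[t_-,t_+]$.

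(ii) Let $\theta=u^{2p}$. The variables $\norm{Z_uK_{x_i}}_{\HH'}^2$ have mean $\mathcal N(\theta)$ and are bounded by $\kappa^2/\theta\le\kappa^2m$. Their average has variance at most $\kappa^2\mathcal N(\theta)$. By Chebyshev's inequality it is at most $Cu^{-2bp}$, outside an event of probability $Cu^{2bp}$. Given such an $\xx$, $\Theta_u$ is the norm of a centered Gaussian vector with covariance $\frac{\sigma^2}mZ_uT_\xx Z_u$. This operator has trace at most $C\zeta(u)^2$ and norm at most $2\sigma^2/m$. So $\Theta_u^2$ has conditional mean at most $C\zeta(u)^2$ and conditional variance at most $C\zeta(u)^2/m$. A second application of Chebyshev's inequality proves the claim.

(iii) Write $\zeta=\zeta(u)$ and $n=\dim P_u\HH\asymp u^{-2bp}=m\zeta^2$. For $n<j\le6n$ we have $\tau_j\asymp1/u$. As $\Upsilon_u=o(1)$, it follows that
\begin{equation}\label{block}
\norm{Bh}_\xx\asymp\norm{Bh}_{(u)}\asymp u^p\norm h\qquad\text{for }h\in\operatorname{span}\{e_j:n<j\le6n\}.
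\end{equation}
Below, $j$ ranges over $n<j\le2n$. Put $\varphi_j=e_{3j-2}+w_je_{3j}$ and
\[
\Xi=\sum_j|\inner{B\varphi_j,\varepsilon}_\xx|=\max_{\varsigma_j=\pm1}\Bigl\langle B\sum_j\varsigma_j\varphi_j,\varepsilon\Bigr\rangle_\xx .
\]
By \eqref{block}, $\mathbb E[\Xi\mid\xx]\ge cnu^p/\sqrt m$, and $\Xi$ is a Lipschitz function of $(\varepsilon_i)\in\RR^m$ with constant $Cu^p\sqrt{n/m}$. The Gaussian Poincar\'e inequality \cite[Theorem~3.20]{BLM} bounds its conditional variance by $Cu^{2p}n/m$. Hence $\Xi\ge cnu^p/\sqrt m$ outside an event of probability $C/n$.

Let $(\varsigma_j)$ attain the maximum. For $0<\vartheta\le1$ put $\xi=\vartheta u^{-p}m^{-1/2}$, so that $\xi\le\vartheta$, $\xi u^p\sqrt n\asymp\vartheta\zeta$ and $\xi\,\Xi\ge c\vartheta\zeta^2$. Define
\[
f^u=U^{-1}\Bigl(U(P_u\fp)+\xi\sum_j\varsigma_je_j\Bigr).
\]
Since $\frac56\le W\le1$, the bound on $\norm{f^u}$ holds, and $u^{p+1}\norm{f^u}_1\le C(u^p\omega(u)+\vartheta\zeta)$. The element $U(P_u\fp)$ is supported on the first $n$ coordinates. Therefore
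\[
g_{f^u}=g_{P_u\fp}+\xi B\sum_j\varsigma_j\varphi_j+Bh ,
\]
where the Taylor remainder $h$ lies in the span in \eqref{block} and $\norm h\le\xi^2\sqrt n$. The three terms have $\norm\cdot_{(u)}$-norms at most $Cu^p\omega(u)$, $C\vartheta\zeta$ and $C\vartheta^2\zeta$, respectively. By \eqref{emp}, (i) and (ii),
\[
\Delta(f^u)+u^{2p+2}\norm{f^u}_1^2\le C\bigl(u^p\omega(u)+\vartheta\zeta\bigr)^2-2c\vartheta\zeta^2+C\zeta\bigl(u^p\omega(u)+\vartheta^2\zeta\bigr),
\]
with constants independent of $\vartheta$. Fix $\vartheta$ small and apply Young's inequality to $\zeta u^p\omega(u)$. This proves (iii).
\end{proof}

\end{document}
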